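# Optimal (l, α)-Diversity on a Single Generalization Hierarchy: An Exact Algorithm with an ETH-Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct $(l,\alpha)$-diversity requires every published group to contain $l$ different sensitive values and to have total weight at least $\alpha$. The weight of a value depends on which of $k$ sensitivity categories it belongs to. Sun, Li and Wang proved the model NP-hard using many attributes, but presented their top-down heuristic for one. In this paper, we ask how hard optimal anonymization is for one attribute with a generalization hierarchy. We give an exact algorithm with running time $N^{O(kl)}$ on inputs of size $N$, for any hierarchy and any number of sensitive values. It rests on an exchange lemma which shows that only $3l$ values per category need individual treatment. Under the Exponential Time Hypothesis (ETH), and for $l\ge 8$, minimizing distortion needs exponent $\Omega(l)$ for every weight scheme and $\Omega(kl)$ for some scheme. On balanced hierarchies, a $(1+\varepsilon)$-approximation of the distortion needs only exponent $O(k)$. When $l$ and $\alpha$ are part of the input and $k\ge3$, the minimum distortion of $n$ records is NP-hard to approximate within $n^{1-\varepsilon}$.

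## 1 Introduction

A table of personal records is not made safe by deleting the names. Attributes such as age or zip code, called quasi-identifiers (QI), can be matched against other sources [16]. The usual remedy is to coarsen these attributes until the records fall into groups with identical QI values. One then asks each group to contain varied sensitive values [13]. Sun, Li and Wang [15] observed that different values may be equally damaging. Their $(l,\alpha)$-diversity models give small weights to the most sensitive values and demand a minimum total weight in each group.

The coarsening follows a hierarchy, such as 4351 → 435\* → 43\*\*. In local recoding, each record chooses its own level. A record may then be generalized only because some higher group lacks its value or its weight.

### 1.1 Motivation

The heuristic of [15] is described for one QI attribute, whereas the hardness proof there uses one attribute for every vertex of a graph. It is therefore natural to ask whether the one-attribute problem needs a heuristic at all. The existing approaches do not tell us.

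**Top-down specialization:** The heuristic moves records down the hierarchy and repairs a deficient group by taking records back from its children. Section 2 shows that this can lose a factor linear in the size of the table.

**Counting all sensitive values:** A direct dynamic program records how many copies of each value leave a subtree. Its exponent is the size of the sensitive domain, which for diagnosis codes is in the thousands.

**Representative families:** The methods of [3, 4, 14] remove the dependence on the domain. Applied directly to the $lh$ records that $h$ higher groups may need, they give bounds exponential in the height $h$.

We show that neither the domain nor the height belongs in the exponent. The problem can be solved in time $(lh)^{O(kl)}N^{O(k)}$ (Theorem 3). Under ETH, the exponent $kl$ is optimal up to a constant factor for $l\ge8$, in the worst case over weight schemes (Theorem 1). With $l$ and $\alpha$ in the input and at least three categories, the problem is inapproximable already at height two (Theorem 2). At that height, each of the two requirements alone is tractable for fixed $k$.

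## 2 Preliminaries

A *hierarchy* is a rooted tree $H$. Its *height* $h\ge2$ is the largest number of nodes on a path from the root to a leaf. It is *balanced* if all leaves have the same depth, and then the *level* of a node is its distance to the leaves below it. Each of the $n$ records lies at a leaf and has a sensitive value. We write $N$ for $n$ plus the number of nodes.

The sensitive values are divided into categories $S_1,\dots,S_k$ with rational weights $0=w_1<\dots<w_k=1$. The recursive weight system of [15] allows every such sequence. A record has the weight of its category. The *profile* of a set of records lists how many of them lie in each category.

**Definition 1 (recoding)** *A recoding sends each record to its leaf or to an ancestor of that leaf. The records sent to $v$ form the group $G_v$. The node $v$ is open if $G_v\neq\emptyset$, and closed otherwise.*

**Definition 2 (distinct $(l,\alpha)$-diversity [15])** *A recoding is valid if every nonempty group has at least $l$ distinct values and total weight at least $\alpha$.*

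| Zip | Disease | Copies | Top-down | Optimal |
|---|---|---|---|---|
| 11 | HIV | $M$ | 1\* | 11 |
| 11 | Flu | 1 | 1\* | 11 |
| 12 | HIV | 1 | 1\* | \*\* |
| 21 | HIV | 1 | \*\* | \*\* |
| 31 | Flu | 1 | \*\* | \*\* |

Table 1: Two distinct (2,1)-diverse recodings

For example, in Table 1 let HIV have weight 0 and Flu weight 1. The top-down method leaves the last two records at the root, where they form a valid group. The record with zip 12 is then stranded at 1\*. The only possible repair takes the Flu record from 11, which forces the $M$ HIV records to follow. The records climb $M+6$ edges in total, although 6 suffice.

### 2.1 Utility measurement

We consider three measures to be minimized.

- The *distortion* is the total number of edges climbed by the records. At height two it is the number of suppressed entries.
- The *discernability metric* (DM) is $\sum_v|G_v|^2$.
- The *normalized average group size* (CAVG) is proportional to $n$ divided by the number of open nodes.

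## 3 Hardness on a single hierarchy

We use ETH through the following consequence [6]. There is a $\delta>0$ such that 3-SAT with $m$ clauses cannot be decided in time $2^{\delta m}m^{O(1)}$.

The first reduction passes through programs on counters. Fix $r\ge6$ and $\kappa\ge 1$, and take disjoint sets $X_1,\dots,X_\kappa$ of $r$ counters each. All counters start at zero.

**Definition 3 (program)** *A program is a sequence of instructions of two kinds.*

- *$\mathrm{sub}(c)$ decreases the counter $c$ by one.*
- *$\mathrm{add}(C_1|C_2)$ chooses $i\in\{1,2\}$ and increases every counter in $C_i$ by one. Here $1\le|C_1|=|C_2|\le3$, and $|C_1\cap X_j|=|C_2\cap X_j|$ for all $j$.*

*The last instruction must be a* sub*, and the total added to each $X_j$ must equal the total subtracted from it. The program is runnable if the choices can be made so that no counter becomes negative.*

**Lemma 1** *Let $D=\kappa\lfloor r/2\rfloor-2$. From a 3-SAT formula with $m$ clauses one can construct a program of length $O(m+7^{4m/D})$ that is runnable if and only if the formula is satisfiable. The construction takes time polynomial in this bound, and the hidden constant depends on $D$.*

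**Proof:** We first write the formula as at most $4m$ equations in unknowns that take the values $\pm1$. Each literal is an unknown, and each variable gives the equation $x+\bar x=0$. A clause with literals $\lambda_1,\lambda_2,\lambda_3$ gives
$$\lambda_1+\lambda_2+\lambda_3+s+s'+x_0=0,$$
where $s,s'$ are new unknowns and $x_0$ is common to all clauses. Solutions are closed under negation, so we may take $x_0=-1$. The clause equation can then be solved for $s,s'$ exactly when some $\lambda_i=1$.

Divide the equations into $D$ blocks of at most $\lceil4m/D\rceil$ equations. Add the equations of each block with multipliers $1,7,7^2,\dots$. Each left side is an integer in $[-6,6]$, so the sum vanishes only if all its terms do. This gives an equivalent system
$$\sum_i a_{pi}x_i=0\qquad(1\le p\le D).\tag{1}$$
The $a_{pi}$ are nonnegative integers, and each $\sum_i a_{pi}$ is even and less than $7^{\lceil4m/D\rceil}$.

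A *register* $R$ is a pair of counters $R^+,R^-$ from the same $X_j$, and its value is $R^+-R^-$. There is room for $D+2$ disjoint registers $R_1,\dots,R_D,U,V$. We use two macros.

- For a set $Q$ of at most three registers, $\mathrm{step}(Q)$ adds either to all their positive counters or to all their negative counters. It thus adds one common sign to their values.
- If $R$ has taken part in $2e$ steps since its last test (or since the start), $\mathrm{test}(R)$ consists of $e$ copies each of $\mathrm{sub}(R^+)$ and $\mathrm{sub}(R^-)$. It succeeds exactly when $R$ has value zero, and it leaves both counters at zero.

For each unknown $x_i$ in turn, the program executes:

1. $\mathrm{step}(U)$;
2. for each $p$, repeated $a_{pi}$ times: $\mathrm{step}(U,V,R_p)$; $\mathrm{test}(U)$; $\mathrm{step}(U,V)$; $\mathrm{test}(V)$;
3. $\mathrm{step}(U)$; $\mathrm{test}(U)$.

At the end it tests $R_1,\dots,R_D$. Every test follows an even number of steps on its register, so the program is well defined. Each register in a step is tested later, so the totals balance.

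Call the sign chosen in line 1 $-x_i$. In a round of line 2, the first test forces the sign $x_i$ and the second forces $-x_i$. The round therefore adds $x_i$ to $R_p$ and restores the values $U=-x_i$ and $V=0$. Line 3 clears $U$. The final tests succeed exactly when (1) holds. ■

**Theorem 1** *Assume ETH. There is an absolute constant $c_0>0$ such that the following holds for all $k\ge2$ and $l\ge8$. Consider an algorithm that, for fixed $k$, $l$, $\alpha$ and weights, finds a valid recoding of minimum distortion in time $O(N^\gamma)$, where $\gamma\ge1$.*

*(a) For all weights and every $\alpha\ge0$, we have $\gamma\ge c_0l$.*

*(b) For suitable weights and $\alpha=1$, we have $\gamma\ge c_0kl$.*

*Both bounds hold even on balanced hierarchies. On general hierarchies they also hold for CAVG.*

**Proof:** Put $r=l-2$. Take $\kappa=1$ for (a) and $\kappa=\lfloor k/2\rfloor$ for (b). We transform a program into a table.

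The sensitive values are the counters, *fillers* $\varphi_1,\dots,\varphi_\kappa$, and further values $z,y_1,\dots,y_r$. For (a), all of them have weight 1. For (b), put $\varepsilon_j=(j-1)/(2r\kappa)$ and use these weights:

| Value | $z$ | counter in $X_j$ | $\varphi_j$ | $y_i$ |
|---|---|---|---|---|
| Weight | 0 | $\varepsilon_j$ | $1-r\varepsilon_j$ | 1 |

There are $2\kappa$ different weights, and every filler weighs more than $1/2$. If $k$ is odd, we add an unused category of weight $1/2$.

A *hub with label $A$*, where $|A|=r$, is an internal node with a *private leaf* as a child. This leaf holds one record of each value in $A$ and $M$ records of value $z$. It has only $l-1$ values, so it is always closed. The hierarchy has two kinds of parts.

- **Spine.** Each instruction $\mathrm{sub}(c)$ with $c\in X_j$ gives a hub *of type $j$*, with label $\{\varphi_j\}\cup (X_j\setminus\{c\})$. These hubs form a path in program order, and the last one is the root.
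- **Gadgets.** For each instruction $\mathrm{add}(C_1|C_2)$, choose a set $A\supseteq C_1\cup C_2$ of $r$ counters and put $t=r+1-|C_1|$. Create a path of $t$ hubs with label $A$. Its top is a child of the spine hub of the next sub instruction. Its bottom has two further children, the *choice leaves*. The $i$-th choice leaf holds one record of each value in $C_i\cup\{y_1,\dots,y_t\}$ and $M$ records of value $z$. It has exactly $l$ values.

Let there be $a$ hubs, $g$ gadgets, and $n_0$ records with a value other than $z$. Set $M=n_0h+\lceil\alpha\rceil+1$. Call a valid recoding *good* if its distortion is less than $M(a+g+1)$ or it has at least $a+g$ open nodes. We show that a good recoding exists if and only if the program is runnable, and that a runnable program gives a recoding meeting both conditions.

"⇐" Take a successful run. The totals balance, so all counters end at zero. Hence the increments of each counter $c$ can be matched bijectively with later instructions $\mathrm{sub}(c)$.

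Send the contents of every private leaf to its hub. In a gadget where $C_i$ is chosen, close the $i$-th choice leaf and leave the other unchanged. Send the $z$-records of the closed leaf to its parent, and one $y$-record to each hub of the gadget. Send each of its counter records to the hub of the matched sub instruction, which is an ancestor.

Every group now has $l$ values. In (a) its weight is at least $M$. In (b) it contains a $y$-record, or it is a spine group of weight exactly 1. There are $a+g$ open nodes, and the distortion is at most $M(a+g)+n_0h$.

"⇒" Take a good recoding, and let $e$ be the number of closed nodes among the hubs and choice leaves. There are $a+2g-e$ open nodes, and the $z$-records alone have distortion at least $M(a+e)$. Hence $e\le g$.

An open choice leaf keeps all its records of values other than $z$. So if both choice leaves of a gadget are open, at most $l-1$ values reach its hubs, and all $t\ge2$ of them are closed. Every gadget therefore contributes at least one to $e$. It follows that each gadget has exactly one closed choice leaf and that all hubs are open.

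Consider a gadget whose $i$-th choice leaf is closed. Each of its $t$ hubs needs a $y$-record, and only $t$ are available. Each hub therefore has exactly one, and must also contain every value in $A$. Apart from $z$-records, the gadget thus releases only records with values in $C_i$, at most one of each. We let the program choose $C_i$ at this instruction.

We claim that every spine hub of type $j$ contains every value in $X_j$. In (a) this is immediate, since only $l$ values reach the spine.

For (b), let $q_j$ be the number of spine hubs of type $j$, and put $q=\sum_j q_j$. The spine receives exactly $q_j$ records of value $\varphi_j$. It receives at most $rq_j$ records with values in $X_j$, namely $(r-1)q_j$ from private leaves and at most $q_j$ from gadgets. Its total weight is therefore at most $q$, so every spine group weighs exactly 1.

No such group can hold two fillers, so each holds one. Records move only upwards, so each hub holds its own filler. Each hub needs $r$ further values besides $z$, and there are at most $rq$ counter records. A hub of type $j$ thus holds exactly $r$ counter records, with distinct values and total weight $r\varepsilon_j$.

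Since $\varepsilon_1$ is the smallest counter weight, hubs of type 1 use only records from $X_1$, and they use all of them. The same argument then applies to types $2,3,\dots$ in turn. This proves the claim.

Now fix $c\in X_j$ and consider the first $i$ spine hubs. Those of type $j$ each contain a record of value $c$. Their private leaves supply one each, except at the hubs of instructions $\mathrm{sub}(c)$. The shortfall must come from gadgets that precede the $i$-th sub instruction. Hence $c$ never becomes negative, and the program is runnable.

To balance the hierarchy, place the $i$-th hub of each gadget at level $i$ and the $i$-th spine hub at level $r+i$. Do this by subdividing the edges above the private leaves and above the gadgets, and define $M$ with the new height. In the distortion bounds, replace $a$ by the sum of the levels of the hubs. The distortion argument is unchanged, because fewer than $l$ values leave a private leaf or, once $e=g$, a gadget.

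For fixed parameters, a program of length $\Lambda$ gives $n_0,h=O(\Lambda)$ and $N=O(\Lambda^3)$. By Lemma 1, the assumed algorithm decides 3-SAT in time $7^{12\gamma m/D}m^{O(1)}$ once the table is built. The table can be written down in time $N^{O(1)}$, with an absolute exponent. ETH therefore gives $\gamma=\Omega(\delta D)$. Finally $D\ge\kappa l/12$, and $\kappa\ge k/3$ in (b). ■

When the privacy parameters are part of the input, the weights make the problem hard without any deep hierarchy.

**Theorem 2** *Fix $\varepsilon>0$ and any weights with $k\ge3$. If $l$ and $\alpha$ are part of the input, the minimum distortion is NP-hard to approximate within $n^{1-\varepsilon}$, even at height two.*

**Proof:** We reduce from the following NP-complete problem [7]. The use of dummy values follows Lenstra, Shmoys and Tardos [10].

*3-Dimensional Matching:* Given disjoint sets $A,B,C$ of size $q$ and $t$ triples in $A\times B\times C$, do some $q$ triples cover all the elements?

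Let $a\in A$ lie in $t_a\ge1$ triples. Put $w=w_2$ and $\theta=\max(1,2w)$, so that $\theta<1+w<2$. The *common* values are:

- a value $z$ of weight 0 and a value $o$ of weight 1;
- the elements of $B\cup C$, each of weight $w$;
- for each $a\in A$, a set of $t_a-1$ *dummies* of weight 1.

Let $l=t+q+2$ be their number, and put $\alpha=2t-1+4w-\theta$.

Each triple $(a,b,c)$ has a leaf. It holds two records each of $b$, $c$ and every dummy of $a$. It also holds $2(t-t_a)+1$ records of value $o$, $M$ records of value $z$, and $l-t_a-3$ records with new, distinct values of weight 0. This leaf has exactly $l$ values and weight $\alpha+\theta$. One extra leaf holds one $z$-record and $2t+3$ $o$-records. Its contents must go to the root, where they supply weight at least $\alpha$.

"⇐" Given a matching, let each matched leaf send one $b$ and one $c$ to the root. Let the other $t_a-1$ leaves of $a$ send one dummy each, all different. No leaf of a triple loses a value or more than $\theta$ in weight, and the root has all $l$ common values. The distortion is $3t+q+4\le8t$.

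"⇒" Suppose that a valid recoding has distortion less than $M$. Then every leaf of a triple is open. It keeps all its $l$ values and gives away weight at most $\theta$. The root therefore receives only common values, and it needs all of them.

A leaf that sends a dummy can send no other record of positive weight. Hence, for each $a$, at most one leaf sends values from $B\cup C$. These at most $q$ triples cover $B\cup C$, so they form a matching.

Take $M=t^p$ for a constant $p\ge 2$. Then $n=O(t^{p+1})$, and the gap $M/(8t)$ exceeds $n^{1-\varepsilon}$ when $p$ and $t$ are large. ■

Both requirements are needed for Theorem 2. The case $l=1$ is polynomial by Theorem 3 below. For $\alpha=0$ at height two, send every leaf with fewer than $l$ values to the root. If the root is then open and deficient, a maximum flow decides whether the other leaves can spare the missing values without closing. If they cannot, closing the smallest of them is optimal.

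## 4 The anonymization algorithms

### 4.1 An exchange lemma

The records leaving a subtree must bring new values to several higher groups, each of which already has some values of its own. We describe this situation abstractly. For a function $P$ on a finite set $\Omega$, write $P(X)=\sum_{c\in X}P(c)$ and $|P|=P(\Omega)$. We identify a multiset with its multiplicity function.

**Definition 4 (demand)** *An $L$-demand on $\Omega$ is a family of pairs $(A_u,d_u)$ with $A_u\subseteq\Omega$, integers $d_u\ge0$, and $|A_u|+d_u\le L$. A multiset $P$ fits the demand if it can be split into sets $B_u\subseteq\Omega\setminus A_u$ with $|B_u|=d_u$.*

The number of pairs is unrestricted, so the sets $A_u$ may involve arbitrarily many values. Nevertheless, fitting always has a short certificate.

**Lemma 2** *Let $P$ fit an $L$-demand, where $L\ge1$. There is a function $b:\Omega\to\{0,\dots,|P|\}$, constant outside a set of at most $3L$ elements, such that $P\le b$ and every multiset $P'\le b$ with $|P'|=|P|$ fits the demand.*

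**Proof:** Define
$$\rho(X)=\sum_u\min(d_u,|X\setminus A_u|).$$
Let $P'$ be a multiset of size $|P|$. Build a network with capacity $P'(c)$ from the source to $c$, capacity 1 from $c$ to $u$ when $c\notin A_u$, and capacity $d_u$ from $u$ to the sink. The smallest cut whose source side meets $\Omega$ in $X$ has capacity $P'(\Omega\setminus X)+\rho(X)$. By the integral max-flow min-cut theorem,
$$P'\text{ fits}\iff P'(X)\le\rho(X)\text{ for all }X\subseteq\Omega.\tag{2}$$
If $|X|\ge L$, then $\rho(X)=|P|$ and the inequality is automatic. It therefore suffices to find $b\ge P$ of the stated form with $b(X)\le\rho(X)$ whenever $|X|<L$.

The slack $\Delta(X)=\rho(X)-P(X)$ is submodular, and it is nonnegative by (2). Hence
$$\Delta(X\cup Z)\le\Delta(X)+\Delta(Z).\tag{3}$$

If $|\Omega|\le2L$, take $b=P$. Otherwise let $Y$ consist of $2L$ elements of largest multiplicity in $P$, and let $\tau$ be the smallest multiplicity in $Y$. Choose an inclusion-maximal set $Z$ with
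$$|Z|<L\quad\text{and}\quad\Delta(Z)\le\tau|Z\setminus Y|.$$
Such a set exists, since $\emptyset$ qualifies. Put $b=P$ on $Y\cup Z$ and $b=\tau$ elsewhere. Then $b\ge P$.

Suppose that $|X|<L$ and $b(X)>\rho(X)$. Then
$$0\le\Delta(X)<b(X)-P(X)\le\tau|X\setminus(Y\cup Z)|.$$
So $Z'=Z\cup X$ properly contains $Z$, and (3) gives $\Delta(Z')<\tau|Z'\setminus Y|$. By maximality, $|Z'|\ge L$, and therefore $\rho(Z')=|P|$. Since $|Z'|<2L=|Y|$, we obtain
$$\Delta(Z')=P(\Omega\setminus Z')\ge\tau|Y\setminus Z'|\ge\tau|Z'\setminus Y|.$$
This is a contradiction. ■

### 4.2 The exact algorithm

We solve a slightly more general problem. An *$L$-marked recoding* is a recoding in which each group has at most $L$ marked records, with pairwise distinct values. Its cost is $\sum_v f_v(\pi_v,\mu_v)$, where $\pi_v$ is the profile of $G_v$ and $\mu_v$ is its number of marks. The $f_v$ are arbitrary polynomial-time computable functions with values in $\mathbb Q\cup\{\infty\}$, and they vanish on the empty group.

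Delete the nodes of $H$ that have no record below them. Make each record a new leaf under its QI value. Then insert auxiliary nodes, so that each node of $H$ has one child and each auxiliary node has two. The resulting tree has $O(N)$ nodes.

A *partial solution* at a node $x$ decides which records below $x$ are marked. It either places each of these records at an ancestor that belongs to $H$ and lies in the subtree of $x$, or declares it *rising*. The groups it forms must obey the marking rule, and its cost is the sum of their costs.

Put $s=Lh$. We use a family of maps from the sensitive values in the table to $\{1,\dots,s^2\}$, such that every set of at most $s$ values is mapped injectively by some member. Such a family can be constructed in time polynomial in $s$ and $n$ ([1]; see [4, Theorem 2.1]).

A *key* is a tuple $(\pi,p,\eta,b_1,\dots,b_k)$. Here $\pi$ and $p$ are profiles, and $\eta$ belongs to the family. Each $b_j$ maps $\{1,\dots,s^2\}$ to $\{0,\dots,s\}$ and is constant outside at most $3L$ points. A partial solution *matches* the key if:

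- its rising records have profile $\pi$, and its marked rising records have profile $p$;
- for each $j$, the $\eta$-images of the values of its marked rising records in category $j$ form a multiset bounded by $b_j$.

**Algorithm 1: Optimal marked recoding**

1. For each node $x$, from the bottom up, perform steps 2–6.
2. If $x$ is a record, the two candidates let it rise, marked or unmarked.
3. If $x$ is auxiliary, the candidates are all unions of one stored solution from each child.
4. If $x$ belongs to $H$, take any stored solution of its child. Place at $x$ any set of at most $L$ marked rising records with distinct values. Also place there, for each $j$, the first $e_j$ unmarked rising records of category $j$, for any available numbers $e_1,\dots,e_k$. Each outcome is a candidate.
5. Discard the candidates with more than $s$ marked rising records.
6. For each key, store at $x$ one cheapest matching candidate, if there is one.
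7. Return a cheapest solution stored at the root that has no rising record.

**Proposition 1** *Algorithm 1 finds an $L$-marked recoding of minimum cost in time $(Lh)^{O(kL)}N^{O(k)}$.*

**Proof:** There are $s^{O(kL)}N^{O(k)}$ keys. At each node, the number of candidates is at most the square of this number, or this number times $(s+1)^L(n+1)^k$. This gives the running time.

For correctness, we prove the following statement by induction on $x$.

> For every optimal marked recoding $F$, there is an optimal $F'$ whose restriction to $x$ is stored at $x$, and which gives all records not below $x$ the same destinations and marks as $F$.

We first make the restriction of $F$ a candidate. If $x$ is a record, it already is one. If $x$ is auxiliary, apply the statement to one child and then to the other. The second application does not disturb the first. If $x$ belongs to $H$, apply the statement to its child. Then exchange the destinations of unmarked rising records within each category, so that those placed at $x$ come first. These exchanges preserve all profiles and marks. In every case the candidate survives step 5, because its marked rising records go to at most $h$ groups.

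Call this candidate $\sigma$. Let $\pi$ and $p$ be the profiles of its rising and marked rising records. The groups strictly above $x$ contain at most $s$ marked records, so some $\eta$ is injective on their values.

Fix a category $j$. For each node $u$ of $H$ strictly above $x$, consider the marked records of category $j$ in $G_u$. Let $d_u$ count those that come from below $x$, and let $A_u$ be the set of hashed values of the others. This is an $L$-demand. The hashed values of the marked rising records of $\sigma$ in category $j$ fit it. Let $b_j$ be the function given by Lemma 2.

Now $\sigma$ matches the key $(\pi,p,\eta,b_1,\dots,b_k)$. The solution $\sigma'$ stored for this key therefore costs no more than $\sigma$. Replace $\sigma$ by $\sigma'$.

By Lemma 2, the marked rising records of $\sigma'$ can be distributed to meet the demand in every category. Two marked records in the same group then differ in category or in hashed value, so their values differ. The unmarked rising records still have profile $\pi-p$, and we distribute them in the same numbers as before.

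Every group above $x$ keeps its profile and its number of marks, and the other groups outside the subtree are unchanged. The new recoding is thus optimal, which completes the induction. At the root, the statement says that an optimal recoding is stored. ■

**Theorem 3** *On a single hierarchy, a distinct $(l,\alpha)$-diverse recoding of minimum distortion, DM or CAVG can be found, if one exists, in time $(lh)^{O(kl)}N^{O(k)}\le N^{O(kl)}$. The bound holds for every $\alpha$ and any number of sensitive values.*

**Proof:** We may assume $l\le n$. Apply Proposition 1 with $L=l$. Give a nonempty group infinite cost unless it has $l$ marks and weight at least $\alpha$. A recoding can be marked at finite cost exactly when it is valid.

As the finite cost of a nonempty group, use $|G_v|^2$ for DM and $-1$ for CAVG. For distortion use $-\mathrm{depth}(v)|G_v|$, since the sum of these terms differs from the distortion by a constant. ■

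### 4.3 Extensions

Theorem 1 holds on balanced hierarchies, but there it applies only to the exact optimum.

**Corollary 1** *On a balanced hierarchy and for $0<\varepsilon\le1$, the minimum distortion can be approximated within $1+\varepsilon$ in time $C(k,l,\varepsilon)N^{O(k)}$, for a computable function $C$.*

**Proof:** Permit groups only at level 0, at the root, and at the levels $\lfloor(1+\varepsilon)^i\rfloor$. Move each group of an optimal recoding up to the nearest permitted level. This multiplies its level by at most $1+\varepsilon$, and groups that merge remain valid.

Now apply Proposition 1, as in Theorem 3, to the hierarchy of permitted nodes. Charge each record the original level of its destination. This hierarchy has height $O(\varepsilon^{-1}\log h)$. The time bound follows because $(\ln h)^t\le t!\,h$ for every integer $t\ge0$. ■

The two variants in [15] add a condition on the category counts of each group. The entropy variant requires their distribution to have entropy at least $\log l$. The recursive variant requires $r_1<c(r_l+r_{l+1}+\cdots)$ for the sorted counts $r_1\ge r_2\ge\cdots$. Although these variants are stricter, they are not subject to the lower bound $\Omega(kl)$.

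**Corollary 2** *On a single hierarchy, optimal entropy $(l,\alpha)$-diverse and recursive $(c,l,\alpha)$-diverse recodings can be found in time $N^{O(k)}$, for each of the three measures.*

**Proof:** Either condition forces $l$ categories to be present, and hence $l$ values. Validity therefore depends only on the profile. Apply Proposition 1 with $L=1$ and costs that ignore the marks. ■

The next corollary concerns the many-attribute suppression problem of [15]. Its proof uses the reduction to tuple minimization due to Xiao, Yi and Tao [18].

**Corollary 3** *With $d$ QI attributes, the minimum number of suppressed entries under distinct $(l,\alpha)$-diversity can be approximated within a factor $d$ in time $(2l)^{O(kl)}n^{O(k)}d$.*

**Proof:** Use a hierarchy of height two whose leaves are the distinct QI vectors and whose root suppresses every attribute. Sending all modified records of an optimal suppression to the root gives a valid recoding. So the recoding found by Theorem 3 moves at most OPT records, and each of them loses $d$ entries. ■

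The method also applies to the frequency form of $l$-diversity, in which no value may make up more than $1/l$ of a group.

**Corollary 4** *On a single hierarchy, a recoding of minimum distortion under the frequency form of $l$-diversity can be found in time $N^{O(l)}$, for any number of sensitive values.*

**Proof:** Sort a nonempty admissible group $G$ by value and deal its records cyclically into $\lfloor|G|/l\rfloor$ blocks. Each block has distinct values and between $l$ and $2l-1$ records. Conversely, every union of such blocks is admissible.

Replace each node by a path of $n$ copies, each charged at the original depth. Apply Proposition 1 with one category and $L=2l-1$. A nonempty group is allowed only if it has at least $l$ records, all marked. ■

## 5 Related Work

One line of work studies the complexity of diverse anonymization, mostly for the frequency form. Xiao, Yi and Tao [18] proved NP-hardness for $l\ge3$ with many attributes. They also gave an $l$-approximation for tuple minimization, which is the case of height two. Corollary 4 solves this problem exactly for each fixed $l$, at every height. Liang and Yuan [11] showed that suppression is polynomial for $l=2$. Dondi, Mauri and Zoppis [2] obtained a $d$-approximation when the number of sensitive values is constant. Ghinita et al. [5] treated one numerical attribute generalized to intervals, and their exact algorithm is exponential in the number of sensitive values. A top-down procedure similar to that of [15] appears in Wong et al. [17]. We know of no earlier complexity bounds for $(l,\alpha)$-diversity on one hierarchy.

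A second line supplies the algorithmic framework. Representative families were introduced by Monien [14] and made efficient in [3]. The closest work is that of Gabizon, Lokshtanov and Pilipczuk [4]. They combine hashing with upper-bound vectors that are constant outside a few hash classes, and they keep one cheapest multiset under each vector. Step 6 of Algorithm 1 follows this pattern. Their compatibility condition is a separate bound on each coordinate. Ours is the coupled flow condition (2), and the existence of short certificates for it (Lemma 2) is the new ingredient.

Our lower bounds also use known devices. Zero tests by complementary counters go back to Lipton [12], and packing equations into digits goes back to Karp [7]. Related ETH bounds are known for integer programs with few constraints [8] and for vector addition systems with states [9].

## 6 Conclusion and future work

On one hierarchy, distinct $(l,\alpha)$-diversity can be optimized in polynomial time whenever $l$ and the number of categories are fixed. Under ETH and for $l\ge8$, the best exponent for distortion and CAVG is $\Theta(l)$ for each fixed weight scheme, and $\Theta(kl)$ in the worst case over schemes. These results are theoretical, and we have not evaluated the algorithm experimentally.

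Several questions remain. For the uniform weights $w_i=(i-1)/(k-1)$ with growing $k$, we do not know whether exponent $O(k+l)$ is possible. Theorem 1 does not cover DM, and Theorem 2 does not cover two categories. It would also be useful to find an analogue of Lemma 2 for interval generalization of a numerical attribute.
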